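# A Short Proof of Almost Sure Convergence over Signed Random Networks: State-Flipping Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the state-flipping model, each node of a signed network averages its own state with the states of its friends and the negated states of its enemies. Shi, Proutiere, Johansson, Baras and Johansson proved that all states converge almost surely, for every deterministic pattern of sign changes. They assume small weights, underlying graphs that are strongly connected over windows of fixed length, and independent time slots in which each available arc is used with probability bounded below. We give a short, elementary proof of this theorem. A node that moves must land below the current maximum absolute value, and this gap forces an expected decrease of the maximum a fixed time later. The decreases telescope, so each node travels a finite expected distance. The same estimate gives agreement of the absolute values and, for consistent signs and recurring negative arcs, the structural balance criterion for the limit. We also give a short proof of the no-survivor property when arcs are sampled independently with probabilities bounded away from zero and one.

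## 1 Introduction

### 1.1 Motivation

Signed graphs describe networks in which cooperation and antagonism coexist. In Altafini's model [2], a node is attracted to the state of a positive neighbor and to the opposite of the state of a negative one. Shi et al. [1] studied this rule when interactions are drawn at random from a changing directed graph. Their main result, Theorem 1 of [1], gives almost sure convergence under small weights and uniform connectivity and sampling conditions, even if the signs never settle.

Their proof has two stages. A contradiction argument with stopping times shows that all absolute values tend to one limit $M_*$. A second contradiction argument excludes oscillation between $M_*$ and $-M_*$. Meng et al. [3] follow the same two stages for deterministic networks. Other deterministic treatments use Hendrickx's lifting to an unsigned network of twice the size [4, 5], or consensus theorems for averaging inequalities [6, 7].

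These deterministic theorems require connectivity or reciprocity conditions that a sample path need not satisfy. On a directed cycle with independently sampled arcs, for example, there are arbitrarily long runs during which only one fixed arc is used.

For random networks, the survey [8] treats the special case of gossiping. One could also combine the lifting with the theory of Touri and Nedić [9] on products of random stochastic matrices. That route needs an absolute probability sequence bounded away from zero, a time-varying quadratic Lyapunov function and an infinite-flow argument. We ask whether convergence can be read directly from the update rule.

### 1.2 Contributions

We prove the convergence theorem of [1] by showing that the increments of each state are absolutely summable. The proof rests on the gap
$$
g_j(t)=\max_i|s_i(t)|-|s_j(t+1)|,
$$
where $s_j(t)$ is the state of node $j$. Up to constant factors, the step of node $j$ is at most this gap, and the expected gap is at most the expected decrease of the maximum over a fixed window. Summing over $t$ finishes the proof.

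This one estimate replaces both stages of [1]. It uses no stopping times, no small parameter and no argument by contradiction, and oscillating signs need no separate treatment. It also bounds the expected length of the trajectory explicitly. The other two theorems of [1], on the form of the limit and on the no-survivor property, follow from the same two lemmas under their own additional hypotheses. We do not treat Proposition 1 of [1], on divergence for large negative weights.

Several ingredients are known. Passing a gap along a growing set of nodes, as in (4) and Lemma 2 below, is a standard consensus argument [10] that also appears in [1, 3]. Bounding a step by the decrease of a norm is the idea behind the $\ell$-paracontracting matrices of Beyn and Elsner [11]. Chazelle's $s$-energy [12] controls total motion in unsigned bidirectional averaging. Expected decreases are telescoped in [9], for squared disagreements, and multi-step stochastic Lyapunov criteria appear in [13]. What we add is the use of inequality (5), which bounds the step by the very gap that the standard argument propagates.

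### 1.3 Organization

Section 2 recalls the model and Section 3 states the results. The proofs are in Section 4; Sections 4.1 and 4.2 contain the whole proof of the convergence theorem. Section 5 concludes.

### Notation

An arc $(i,j)$ points from $i$ to $j$, and means that $i$ can influence $j$. A digraph is strongly connected if it has a directed path from each node to each other node. Signs are identified with $\pm1$. The indicator of an event $A$ is $\mathbf 1_A$.

## 2 Random Network Model and Node Updates

The model is that of [1].

### 2.1 Dynamic Signed Graphs

Let $\mathcal V=\{1,\dots,n\}$, $n\ge3$. For $t=0,1,\dots$, let $\mathcal G_t=(\mathcal V,\mathcal E_t)$ be a deterministic digraph without loops, whose arcs carry deterministic signs $\sigma_{ij}(t)$. The *total graph* is $\mathcal G_*=(\mathcal V,\bigcup_t\mathcal E_t)$. The sequence is *sign consistent* if no arc occurs with both signs, and then $\mathcal G_*$ is itself a signed graph.

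### 2.2 Random Interactions

In slot $t$ one draws a random set $E_t\subseteq\mathcal E_t$ and two Bernoulli variables $B_t,D_t$ with means $b,d\in(0,1]$. These variables switch attention to positive and to negative arcs on or off. All of $E_t,B_t,D_t$, $t\ge0$, are mutually independent. The law of $E_t$ may vary with $t$, and the arcs within one slot may be dependent.

We call $(i,j)\in\mathcal E_t$ *active* at time $t$ if it lies in $E_t$ and its attention variable equals $1$. That variable is $B_t$ for a positive arc and $D_t$ for a negative arc.

### 2.3 Node Updates

Let $N_j^{\pm}(t)=\{i:(i,j)\in E_t,\ \sigma_{ij}(t)=\pm1\}$. Given weights $\alpha,\beta>0$ and a fixed $s(0)\in\mathbb R^n$, the states evolve by
$$
s_j(t+1)=s_j(t)+\alpha B_t\sum_{i\in N_j^+(t)}\big(s_i(t)-s_j(t)\big)+\beta D_t\sum_{i\in N_j^-(t)}\big(-s_i(t)-s_j(t)\big).\tag{1}
$$
We write $M(t)=\max_j|s_j(t)|$.

## 3 Main Results

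The assumptions keep the labels they have in [1].

**A1.** For some $p_*>0$, we have $\mathbb P((i,j)\in E_t)\ge p_*$ for all $t$ and all $(i,j)\in\mathcal E_t$.

**A2.** For some integer $K\ge1$, the union of any $K$ consecutive graphs $\mathcal G_t$ is strongly connected.

Put
$$
L=(n-1)K,\qquad p=p_*\min\{b,d\},\qquad \eta=\min\big\{\alpha,\ \beta,\ 1-(n-1)\max\{\alpha,\beta\}\big\}.
$$
Under A1, each arc of $\mathcal E_t$ is active at time $t$ with probability at least $p$.

**Theorem 1.** *Assume A1, A2 and $\max\{\alpha,\beta\}<1/(n-1)$. For every initial state and every node $j$,*
$$
\mathbb E\sum_{t\ge0}|s_j(t+1)-s_j(t)|\le\frac{(L+1)\,M(0)}{\eta^{L+1}\,p^{\,n-1}}.\tag{2}
$$
*Almost surely, all the limits $s_j^*=\lim_t s_j(t)$ exist and are finite, and $|s_1^*|=\dots=|s_n^*|$.*

**Remark 1.** This contains Theorem 1 and Lemma 4 of [1], which assume $\alpha+\beta<1/(n-1)$ and $b,d\in(0,1)$.

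To describe the limit we need the notion of balance.

**Definition 1.** A partition of the nodes of a signed digraph into two nonempty sets is *balancing* if every negative arc joins the two sets. It is *exact* if, in addition, no positive arc joins them. The digraph is *strongly balanced* if it has a balancing partition.

Strong balance here follows Definition 2 of [1] as written. Harary's classical notion [14] asks for an exact partition. The next theorem covers both.

**A3.** The sequence $\{\mathcal G_t\}$ is sign consistent.

**Theorem 2.** *Assume the hypotheses of Theorem 1 and A3. Suppose that $\mathcal G_*$ has a negative arc, and that each of its negative arcs lies in infinitely many $\mathcal G_t$.*

*(i) If $\mathcal G_*$ is strongly balanced, there are a deterministic balancing partition $\mathcal V_1,\mathcal V_2$ and a random variable $y_*$, with $|y_*|\le M(0)\le\|s(0)\|_1$, such that almost surely $s_j^*=y_*$ on $\mathcal V_1$ and $s_j^*=-y_*$ on $\mathcal V_2$. If an exact partition exists, it can be taken as $\mathcal V_1,\mathcal V_2$.*

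*(ii) If $\mathcal G_*$ is not strongly balanced, then $s^*=0$ almost surely. The same holds if $\mathcal G_*$ has no exact partition and each of its arcs lies in infinitely many $\mathcal G_t$.*

**Remark 2.** The two qualifications in this statement are necessary. In both examples below, take $s(0)=(1,-1,-1)$.

- Not every balancing partition works in (i). Join nodes $1,2$ negatively and nodes $2,3$ positively, in both directions and at all times. The state never moves, although $\{1,3\},\{2\}$ is balancing.
- The last claim of (ii) needs the positive arcs to recur. Take the permanent cycle $1\to2\to3\to1$ with signs $-,+,-$, and add a positive arc $(2,1)$ at time $0$ only. No exact partition exists, yet the state never moves if $B_0=0$.

The last result allows arbitrary weights, for which the states may be unbounded.

**A6.** The events $\{(i,j)\in E_t\}$ are mutually independent, and their probabilities are at most some $p^*<1$.

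**Theorem 3.** *Assume A1, A2 and A6, and let $\alpha,\beta>0$. For every initial state, almost surely on the event $\{\limsup_t M(t)=\infty\}$,*
$$
\limsup_{t\to\infty}\ \min_j|s_j(t)|=\infty .
$$

In particular every node is unbounded on that event, which is the no-survivor property, Theorem 3 of [1].

## 4 Proofs

### 4.1 Supporting Lemmas

Regard each loop $(j,j)$ as a positive arc that is always active. If $\max\{\alpha,\beta\}<1/(n-1)$, then $0<\eta<1$ and (1) is a convex combination:
$$
s_j(t+1)=\sum_{i:\ (i,j)\text{ active at }t}w_{ij}(t)\,\sigma_{ij}(t)\,s_i(t),\qquad w_{ij}(t)\ge\eta,\qquad\sum_i w_{ij}(t)=1.\tag{3}
$$
Indeed, at most $n-1$ active arcs enter $j$ from other nodes, each with weight $\alpha$ or $\beta$, and the loop takes the remaining weight. In particular, $M(t)$ is nonincreasing.

**Lemma 1.** *Let $\max\{\alpha,\beta\}<1/(n-1)$ and $R\ge M(t)$. If $(i,j)$ is active at time $t$, then*
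$$
R-|s_j(t+1)|\ \ge\ \eta\,\big(R-|s_i(t)|\big),\tag{4}
$$
$$
R-|s_j(t+1)|\ \ge\ \eta\,\big|s_j(t+1)-\sigma_{ij}(t)s_i(t)\big|.\tag{5}
$$

*Proof.* Write $x=s_j(t+1)$ and $a=\sigma_{ij}(t)s_i(t)$. Replacing $s$ by $-s$ if necessary, assume $x\ge0$. By (3), $R-x$ is a convex combination of nonnegative numbers in which $R-a$ has weight at least $\eta$. Hence $R-x\ge\eta(R-a)$, which gives (4). It also shows that $a$, like $x$, lies in the interval $[R-(R-x)/\eta,\ R]$. This gives (5). ∎

**Lemma 2.** *Assume A2. For every node $j$ and time $t$ there are a deterministic ordering $j=j_0,j_1,\dots,j_{n-1}$ of $\mathcal V$ and deterministic times $t\le\tau_1<\dots<\tau_{n-1}<t+L$ such that each $\mathcal E_{\tau_k}$ contains an arc $e_k$ from $\{j_0,\dots,j_{k-1}\}$ to $j_k$.*

*Proof.* Given $j_0,\dots,j_{k-1}$, A2 provides an arc leaving this set at some time $\tau_k\in[t+(k-1)K,\ t+kK)$. Let $j_k$ be the node it enters. ∎

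We fix one such choice and call it the *schedule from $(j,t)$*.

### 4.2 Proof of Theorem 1

Fix $j$ and let $g_j(t)=M(t)-|s_j(t+1)|\ge0$. Inequality (5) for the loop at $j$ gives
$$
\eta\,|s_j(t+1)-s_j(t)|\le g_j(t).\tag{6}
$$

Let $A_t$ be the event that every arc $e_k$ in the schedule from $(j,t+1)$ is active at its time $\tau_k$. These times are distinct, so $\mathbb P(A_t)\ge p^{n-1}$. They all exceed $t$, while $g_j(t)$ depends only on slots $0,\dots,t$. Hence $A_t$ is independent of $g_j(t)$.

On $A_t$, every node $v$ is reached from $j$ by a walk of $L$ steps whose $r$th step is active at time $t+r$: follow the scheduled arcs that lead to $v$, and wait on loops at all other times. Applying (4) along this walk with $R=M(t)$ gives $M(t)-|s_v(t+L+1)|\ge\eta^Lg_j(t)$. Since $v$ is arbitrary and $M$ is nonincreasing, every sample path satisfies
$$
\eta^L\,g_j(t)\,\mathbf 1_{A_t}\le M(t)-M(t+L+1).
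$$

Summed over $t\ge0$, the right side telescopes to at most $(L+1)M(0)$. Taking expectations gives
$$
\eta^Lp^{n-1}\,\mathbb E\sum_{t\ge0}g_j(t)\le(L+1)M(0).\tag{7}
$$
Together, (6) and (7) prove (2). The increments of $s_j$ are therefore almost surely absolutely summable, so $s_j(t)$ has a finite limit. By (7), also $g_j(t)\to0$ almost surely, so $|s_j^*|=\lim_tM(t)$ for every $j$. ∎

### 4.3 Proof of Theorem 2

Call an arc *persistent* if it lies in infinitely many $\mathcal E_t$, and write $\sigma_{ij}$ for its sign. The second Borel–Cantelli lemma [15] says that, of independent events whose probabilities have infinite sum, infinitely many occur almost surely. So each persistent arc is almost surely active infinitely often. At those times, (5) gives $\eta|s_j(t+1)-\sigma_{ij}s_i(t)|\le g_j(t)\to0$. Thus $x=s^*$ almost surely solves the deterministic system
$$
x_j=\sigma_{ij}x_i\qquad\text{for all persistent }(i,j).\tag{8}
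$$

After a finite time only persistent arcs occur, so by A2 they form a strongly connected graph. A solution of (8) is therefore determined by $x_1$, and all its entries have the same absolute value. This leaves two cases.

(a) The only solution is $0$. Then $s^*=0$ and all the assertions hold, with $y_*=0$ in (i).

(b) The solutions are the multiples of a fixed $z\in\{\pm1\}^n$. Then $s^*=y_*z$, with $|y_*|\le M(0)$. Negative arcs exist and are all persistent, so $\{j:z_j=1\},\{j:z_j=-1\}$ is a balancing partition of $\mathcal G_*$. The sign vector of any exact partition solves (8), and hence equals $\pm z$. This proves (i). If all arcs are persistent, (8) shows that the partition given by $z$ is exact. So neither hypothesis of (ii) can hold in this case. ∎

### 4.4 Proof of Theorem 3

As in [1], we use single arcs to pull nodes outward. The schedule lets us do this for all nodes within one window.

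Let $m(t)=\min_j|s_j(t)|$, and let $\mathcal F_t$ be generated by the slots before $t$. By A1 and A6, each of the following outcomes of slot $\tau$ has probability at least $q=p(1-p^*)^{n^2}$:

- the slot is *idle*, meaning that no arc of $\mathcal E_\tau$ is active;
- a prescribed arc of $\mathcal E_\tau$ is its only active arc.

Condition on $\mathcal F_t$, choose $j$ with $|s_j(t)|=M(t)$, and take the schedule from $(j,t)$. We prescribe the outcomes of slots $t,\dots,t+L-1$ in order. Slots other than the $\tau_k$ are idle. Slot $\tau_k$ is either idle or activates $e_k$ alone, whichever makes $|s_{j_k}(\tau_k+1)|$ larger.

The two candidate values of $s_{j_k}(\tau_k+1)$ are $u=s_{j_k}(\tau_k)$ and $u'=(1-w)u\pm wa$. Here $w\in\{\alpha,\beta\}$, and $a$ is the state at time $\tau_k$ of the node that $e_k$ leaves. Since $w|a|\le|u'|+(1+w)|u|$, we have
$$
\max\{|u|,|u'|\}\ge c\,|a|,\qquad c=\min\Big\{\frac{\alpha}{2+\alpha},\frac{\beta}{2+\beta}\Big\}<1 .
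$$
Under the prescribed outcomes, $j_0$ does not move and $j_k$ can move only in slot $\tau_k$. By induction, $|s_{j_k}(t+L)|\ge c^kM(t)$ for all $k$. Hence
$$
\mathbb P\big(m(t+L)\ge c^{n-1}M(t)\ \big|\ \mathcal F_t\big)\ge q^L.\tag{9}
$$

For a positive integer $C$, let $H_C=\{\sup_tm(t)\ge C\}$. On $\{\limsup_tM(t)=\infty\}$, (9) gives $\mathbb P(H_C\mid\mathcal F_t)\ge q^L$ for infinitely many $t$. Lévy's zero–one law [15] states that $\mathbb P(H\mid\mathcal F_t)\to\mathbf 1_H$ almost surely for every $H\in\sigma(\bigcup_t\mathcal F_t)$. So every $H_C$ occurs almost surely on that event, and $m(t)$ is unbounded there. ∎

## 5 Conclusions

With small weights, uniform joint strong connectivity and independent slots with arc probabilities bounded below, trajectories of the state-flipping model have finite expected length. Almost sure convergence, agreement in absolute value and the constraints on the limit all come from the single estimate (7). The constant in (2) is exponential in $nK$, and it would be useful to know for which networks a polynomial bound holds.
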